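# Optimal capture–recapture sampling for M-estimation with big data: the value of a normalizing constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** To give a Poisson subsample a prescribed expected size, one averages the sampling scores over the big data. This normalizing constant carries information about the parameter, and the empirical likelihood weighting (ELW) estimator uses it. We ask which sampling plan is best once this information is counted.

First, we reduce the ideal design problem of Fan, Liu, Liu and Qin (2022), who minimized an upper bound instead, to a finite-dimensional problem, and we extend the solution to several recaptures. With one recapture, no auxiliary variables and no bounds on the probabilities, one should sample in proportion to the distance of the influence function from a centre that *maximizes the variance of that distance*. The centre may lie at infinity.

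Second, we show that their nearly optimal plan can be arbitrarily inefficient. For normal influence functions, each optimal recapture removes exactly one principal component from the risk.

Third, for convex losses, fixed dimension, a negligible sampling fraction and a consistent pilot, we prove that our optimal value is the exact nonparametric local minimax risk. The minimum is over all estimators and all adaptive Poisson plans with the given number of normalizing constants. The lower bound treats these constants as population means, or as full-data means with small noise.

*Keywords:* Big data; Capture–recapture sampling; Empirical likelihood; Local minimax risk; Sample size formula.

## 1 Introduction

When a dataset is too large for a model to be fitted directly, the model is often fitted to a subsample. A small uniform capture gives a pilot estimate, the pilot estimate gives each record a score, and a recapture selects records with probabilities proportional to their scores. The precision of the result depends on which records are selected and on which full-data summaries are used with them.

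On the first point, the standard advice is to sample in proportion to the norm of the influence function. This A-optimal plan minimizes the asymptotic mean square error (MSE) of inverse probability weighting (Wang, Zhu and Ma, 2018; Wang, Zou and Wang, 2022; Imberg et al., 2023). Wang and Xi (2026) determine the second-order cost of learning it.

On the second point, Su, Wang and Wang (2023) show that the full-data mean of the whole score vector is an optimal summary, and that it improves the rate of convergence. Wang, Wang and Hu (2026) stratify along the leading principal component of the influence function, which they use as a surrogate for the best direction.

The two points meet in the ELW method of Fan et al. (2022). Because the expected sample size is known, their weights are calibrated on the inclusion probability itself. The plan therefore determines both the sample and one of the summaries. Finding no closed form for the resulting design problem, they minimize an upper bound on the MSE and call the solution nearly optimal. How near is it, and what is the best that capture–recapture sampling can do?

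For a given plan, using the sampling density as a control variate is classical (Hesterberg, 1995; Owen and Zhou, 2000; Tan, 2004; Firth, 2011). So is the possibility of zero variance for a scalar integral. He and Owen (2014) optimize the mixture weights of a given list of densities together with the control variate coefficients. We know of no earlier solution for a vector parameter when both the plan and a limited number of summaries are chosen freely, and of no matching lower bound.

Our contributions are the following.

1. We characterize the optimum of the ideal design problem, including its auxiliary variables and probability bounds, for one or several recaptures.
2. We compare it with the nearly optimal plan. For spherical influence functions in dimension $d\ge2$, without auxiliary variables or bounds, that plan loses at most the sharp factor $d/(d-1)$. In general the loss is unbounded, and it exceeds 15 in a simple collinear regression.
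3. For a negligible sampling fraction, we prove that no adaptive Poisson plan with the same number of normalizing constants, and no estimator, improves on our optimum in the local minimax sense. Given a consistent pilot, an ELW procedure comes arbitrarily close to it.

Section 2 introduces the design criterion. Section 3 derives the optimal plan and its implementation. Section 4 gives the lower bound and the resulting sample size. Sections 5 and 6 contain examples and a discussion. Proofs are collected in the supplementary material at the end.

## 2 Empirical likelihood weighting estimation

### 2.1 Setup

Let $Z_1,\dots,Z_N$ be i.i.d. random vectors with law $P$. Write $Pf=\int f\,dP$, and let $P_N$ be the empirical law. Let $\theta_0=\theta(P)\in\mathbb R^q$ minimize $P\ell(\cdot,\theta)$. The target is $\psi(P)=Q\theta(P)$ for a fixed $d\times q$ matrix $Q$. A vector $h$ of auxiliary variables, possibly empty, has a known mean. Put $b=(1,h^\top)^\top$.

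**Assumption 1.** The loss is integrable in $z$ and convex in $\theta$, and
$$\ell(z,\theta_0+v)=\ell(z,\theta_0)+\dot\ell(z)^\top v+\xi(z,v).$$
Here $P\dot\ell=0$ and $P|\dot\ell|^2<\infty$. As $v\to0$, $P\xi(\cdot,v)=v^\top Vv/2+o(|v|^2)$ with $V$ positive definite, and $P\xi(\cdot,v)^2=o(|v|^2)$. The matrix $Pbb^\top$ is finite and nonsingular.

Up to sign, the influence function is $a=QV^{-1}\dot\ell$. Let $\Sigma$ be the covariance matrix of the least-squares residual of $a$ on $b$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d$.

### 2.2 The design criterion

Let $\varphi(z)$ be the overall inclusion probability, and put $\alpha_0=P\varphi$ and $n=N\alpha_0$. We describe a plan by $w=\varphi/\alpha_0$. If the weights are calibrated on a linear space $\mathcal S$ of functions, then $n$ times the asymptotic MSE is
$$\rho(w,\mathcal S)=\inf_{f\in\mathcal S^d}P\frac{|a-f|^2}{w},\tag{1}$$
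where $0/0=0$ and $x/0=\infty$ for $x>0$.

The ELW estimator has $\mathcal S=\operatorname{span}(b,w)$. Indeed, Theorem 2 of Fan et al. (2022) expresses its variance through the residual of $a$ on $(\varphi-\alpha_0,h-Ph)$ in the inner product $P(fg/\varphi)$. In this inner product $\varphi$ is orthogonal to every mean-zero function, so it may be added to the regressors.

The population form of their ideal problem is therefore to minimize $\rho(w,\operatorname{span}(b,w))$ over
$$\mathcal W=\{w:Pw=1,\ w_-\le w\le w_+\},\qquad 0\le w_-<1<w_+\le\infty .$$
Their bounds are $w_-=\alpha_{10}/\alpha_0$ and $w_+=1/\alpha_0$, where $\alpha_{10}$ is the first-capture fraction.

With $k$ recaptures having scores $s_1,\dots,s_k$, all $k$ normalizing constants are available, so $\mathcal S=\operatorname{span}(b,s_1,\dots,s_k)$. When overlaps between captures are negligible, $w$ is a linear combination of $1$ and the scores. Hence $w\in\mathcal S$ again.

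## 3 Optimal capture–recapture sampling plan

### 3.1 Ideal optimal sampling plan

For a square-integrable vector function $r$, define
$$\Psi(r)=\min_{w\in\mathcal W}P\frac{|r|^2}{w},\qquad \Delta(r)=\Psi(r)-|Pr|^2 .$$
The minimum is attained at
$$w_r=\max\{w_-,\min(\gamma|r|,w_+)\},$$
with $\gamma$ chosen so that $Pw_r=1$, because $w_r$ minimizes $|r|^2/w+w/\gamma^2$ pointwise. If no such $\gamma$ exists, take $w_r=w_+$ on $\{r\ne0\}$ and constant elsewhere.

Let $\mathcal E_j$ be the set of residuals $\Pi(a-Kb)$, where $K$ is any matrix and $\Pi$ is an orthogonal projector on $\mathbb R^d$ with a $j$-dimensional kernel. Define
$$M_k=\inf_{r\in\mathcal E_k}\Psi(r),\qquad R_k=\inf_{r\in\mathcal E_{k-1}}\Delta(r),$$
$$R_k^\infty=\inf\Big\{P\frac{|y|^2}{v}: y\in\mathcal E_k,\ v\in\mathcal W\cap\operatorname{span}(b)\Big\}.$$

**Theorem 1.** *Suppose that Assumption 1 holds and $1\le k\le d$. Let $\mathcal S=\operatorname{span}(b,s_1,\dots,s_k)$, where the $s_j$ range over $L^2(P)$.*

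*(a) The infimum of $\rho(w,\mathcal S)$ over $\mathcal S$ and $w\in\mathcal W\cap\mathcal S$ is $R_k$. For $r=\Pi(a-Kb)\in\mathcal E_{k-1}$ and an orthonormal basis $u_1,\dots,u_{k-1}$ of $\ker\Pi$,*
$$\rho\big(w_r,\operatorname{span}(b,u_1^\top a,\dots,u_{k-1}^\top a,w_r)\big)\le\Delta(r).$$

*(b) Without the requirement $w\in\mathcal S$, the infimum is $M_k$. This also holds for $k=0$.*

*(c) $R_k\le R_k^\infty$, with equality whenever the infimum defining $R_k$ is not attained.*

*(d) $M_k\le R_k\le M_{k-1}$. Each of $M_k$ and $R_k$ vanishes if and only if $k\ge\operatorname{rank}\Sigma$.*

For $k=1$, the ideal problem thus reduces to minimizing $\Psi(a-Kb)-|P(a-Kb)|^2$ over $K$. The nearly optimal plan minimizes the first term alone, whose minimum is $M_0$. By (b), it is exactly optimal for a different problem, in which the normalizing constant is unknown.

### 3.2 How near is the nearly optimal plan?

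From now on we take $w_-=0$ and $w_+=\infty$, as is appropriate when the sampling fraction and the pilot's share of the sample are negligible. Then $w_r\propto|r|$ and
$$\Delta(r)=(P|r|)^2-|Pr|^2=\operatorname{tr}\operatorname{Var}(r)-\operatorname{Var}|r|.\tag{2}$$
Without auxiliary variables, this gives
$$M_0=\min_c\,(P|a-c|)^2,\qquad R_1=\operatorname{tr}\Sigma-\sup_c\operatorname{Var}|a-c|.$$
Both plans sample in proportion to $|a-c|$. The nearly optimal plan puts $c$ at the geometric median, whereas the optimal plan maximizes the variance of the distance.

The actual ELW risk of the nearly optimal plan is at most $M_0$. It equals $M_0$ under the symmetry condition
$$P(a=0)=0,\qquad P(ab^\top/|a|)=0.\tag{3}$$
In that case $K=0$ minimizes the convex function $P|a-Kb|$, so the plan is the A-optimal one. Moreover, $P(a^\top f/w)=0$ for all $f\in\operatorname{span}(b,w)^d$, so $\rho=(P|a|)^2=M_0$.

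**Theorem 2.** *Suppose that Assumption 1 holds.*

*(a) For $1\le k\le d$, $R_k\le\lambda_{k+1}+\dots+\lambda_d$, with equality if $(a,h)$ is jointly normal.*

*In (b) and (c), suppose that $d\ge2$ and that there are no auxiliary variables.*

*(b) If $a$ is spherically symmetric and $P(a=0)=0$, then $M_0/R_1\le d/(d-1)$, with equality when $|a|$ is constant.*

*(c) Let $a$ have the Student law of $G/\chi_\nu$, where $G\sim\mathcal N(0,I_d)$ and $\chi_\nu$ is an independent chi variable with $\nu>2$ degrees of freedom.*

- *If $\nu<d+1$, the unique optimal centre is $c=0$, and $R_1=M_0$.*
- *If $\nu=d+1$, every centre is optimal.*
- *If $\nu>d+1$, then $R_1=(d-1)/(\nu-2)<M_0$, and no plan attains $R_1$.*

The bound in (a) for $k=1$ is approached by tilting uniform sampling very slightly along the leading principal component. Calibration depends only on the span of the constraints, so the tilt remains useful however small it is. Thus uniform sampling has risk $\operatorname{tr}\Sigma$, while plans arbitrarily close to it have risk close to $\operatorname{tr}\Sigma-\lambda_1$. In the Student family, favouring influential records is optimal only when the tails are heavy enough.

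### 3.3 Practical considerations

The plans above depend on $P$. We now specify the feasible procedures, letting $n\to\infty$ and $n/N\to0$. The law $P'$ of the data ranges over
$$\mathcal P_n(C)=\{(1+t/\sqrt n)P:\ Pt=0,\ |t|\le C\}.$$

A *procedure* is given $N$ and $P'h$. It takes finitely many steps of the following two kinds, in any order. Each step is chosen measurably from a random seed and all earlier outcomes.

- A *capture* chooses a function $\pi$ with values in $[0,1]$. It reveals each record and its label independently with probability $\pi(Z_i)$.
- A *summary* chooses $s\in L^2(P)$ and reveals $P's$.

Treating the summaries as population means is the convention of Fan et al. (2022). Full-data means are also considered in Theorems 3 and 4.

Let $\varphi=1-\prod(1-\pi)$, the product being over all captures. The class $\mathcal F_k$ consists of the procedures that use at most $k$ summaries and whose outcomes determine a function $w\ge N\varphi/n$ such that
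$$\limsup_n\sup_{P'\in\mathcal P_n(C)}\mathbb E(P'w)\le1\quad\text{for every }C.\tag{4}$$
This is the sample size budget. The subclass $\mathcal N_k$ of *normalized* procedures also requires $w\in\operatorname{span}(b,s_1,\dots,s_k)$.

For example, take a uniform capture of expected size $m$, followed by $k$ adaptive recaptures with probabilities $\min\{1,n_js_j/(NP's_j)\}$, where $m+\sum n_j\le n$. This belongs to $\mathcal N_k$, with $w=(m+\sum n_js_j/P's_j)/n$.

We measure a procedure and its estimator $\hat\psi$ by the usual truncated local risk
$$L_n(C)=\sup_{P'\in\mathcal P_n(C)}\mathbb E\min\{C,\ n|\hat\psi-\psi(P')|^2\}.$$

**Assumption 2.** From an i.i.d. sample from $P$ of growing size, one can construct $\tilde a$ such that $P|\tilde a-a|^2\to0$ in probability.

The plug-in estimate satisfies this if $V$ is estimated consistently and the score is $L^2$-continuous at $\theta_0$. Our procedure has tuning constants $T,B\ge1$.

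1. Take a uniform capture of expected size $m$, where $m\to\infty$, $m=o(n)$ and $m\le\sqrt N$. Construct $\tilde a$ from one half, and let $\tilde P$ be the empirical law of the other half.
2. Minimize $(\tilde P|\tilde r|)^2-|\tilde P\tilde r|^2$ over $\tilde r=\Pi(\tilde a-Kb)$ with $\dim\ker\Pi=k-1$ and $\|K\|\le T$. With $u_j$ as in Theorem 1, put
$$s_j=B+\max\{-B,\min(u_j^\top\tilde a,B)\}\quad(j<k),\qquad s_k=T^{-2}+\min(|\tilde r|,B).$$
3. Obtain the means of $s_1,\dots,s_k$, and recapture with probability $nw/N$, where $w=s_k/\tilde Ps_k$. Let $I$ index the recaptured records outside the pilot.
4. Start with $x=b$. Append $s_k,s_1,\dots,s_{k-1}$ in turn, skipping any function within $L^2(\tilde P)$-distance $1/B$ of the current span. Let $\mu$ be the reported mean of $x$. Maximize
$$\sum_{i\in I}\log p_i-n\sum_{i\in I}p_iw(Z_i)\quad\text{subject to}\quad\sum_{i\in I}p_ix(Z_i)=\mu .$$
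Return $\hat\psi=Q\arg\min_\theta\sum_I p_i\ell(Z_i,\theta)$, or zero if this is undefined.

When $s_k$ is retained, the constraints fix the second sum in Step 4, and the $p_i$ are ordinary ELW weights. Step 3 needs only one pass through the data. The first $k-1$ means may be viewed as the normalizing constants of recaptures of negligible size.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, $n\to\infty$, $n/N\to0$ and $1\le k\le d$. The procedure belongs to $\mathcal N_k$, and*
$$\limsup_{T\to\infty}\ \limsup_{B\to\infty}\ \sup_C\ \limsup_nL_n(C)\le R_k .$$
*For $0\le k\le d$, a variant in $\mathcal F_k$ satisfies the same bound with $M_k$. Both statements remain true if the reported means are full-data means, with or without additional errors of order $o_p(n^{-1/2})$.*

## 4 Sample size determination

Theorem 1 concerns calibrated estimators and plans fixed in advance. To obtain a minimal sample size, we must exclude gains from other estimators and from adaptation.

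**Theorem 4.** *Suppose that Assumption 1 holds, $n\to\infty$ and $n/N\to0$.*

*(a) For $1\le k\le d$, every procedure in $\mathcal N_k$ and every estimator satisfy*
$$\sup_C\ \liminf_nL_n(C)\ge R_k .$$
*For $0\le k\le d$ and procedures in $\mathcal F_k$, the same holds with $M_k$.*

*(b) These bounds also hold if the summary functions are bounded and the reported means are $P_Ns+\sigma_N\|s\|_\infty\zeta$ and $P_Nh+\sigma_N\zeta_0$. Here the errors are independent standard normal, and $\sigma_N/(N^{-1/2}+n/N)\to\infty$.*

Some limit on precision is needed in (b), because one exact sum of integers can encode many sums in its digits. When $n=o(N^{2/3})$, the noise level can satisfy the conditions of both Theorems 3 and 4.

Under Assumptions 1 and 2, the exact local minimax constants are therefore $R_k$ for $\mathcal N_k$ and $M_k$ for $\mathcal F_k$. They interlace:
$$M_0\ge R_1\ge M_1\ge R_2\ge\dots\ge R_d=M_d=0 .$$

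Suppose that the asymptotic MSE must not exceed a small number $C_0$. If $R_k>0$, the smallest expected sample size for $k$ recaptures is, to first order,
$$n_0=R_k/C_0 .$$
The population version of formula M1 of Fan et al. (2022) prescribes at least $M_0/C_0$.

It also follows that exactly $\operatorname{rank}\Sigma$ summaries are needed to make the local minimax constant zero. Sufficiency of the whole score vector was shown for likelihood estimation by Su, Wang and Wang (2023). Theorem 4 shows that no adaptive choice of fewer than $\operatorname{rank}\Sigma$ summaries will do.

## 5 Examples

**Example 1 (Collinear regression).** Let $Y=X^\top\theta_0+\varepsilon$, with independent $X\sim\mathcal N(0,\Omega)$ and $\varepsilon\sim\mathcal N(0,1)$. Use least squares, $Q=I_7$ and $h=Y$. Let $\Omega$ be the identity except for a correlation $\varrho\in(0,1)$ between the first two covariates.

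Here $a=-\varepsilon\Omega^{-1}X$. Sign changes of $\varepsilon$ and of $(X,\varepsilon)$ give (3) and $\Sigma=\Omega^{-1}$. Jensen's inequality, applied to the vector of absolute coordinates of $a$, gives $M_0\ge(2/\pi)^2\operatorname{tr}\Omega^{-1}$. Together with Theorem 2(a), this yields
$$M_0\ge\frac4{\pi^2}\Big(\frac1{1-\varrho}+\frac1{1+\varrho}+5\Big),\qquad R_1\le\frac1{1+\varrho}+5 .$$

The ratio is unbounded as $\varrho\to1$. At $\varrho=0.995$, a correlation used in the simulations of Fan et al. (2022), we get $M_0>83.2$ and $R_1<5.51$. With the same estimator and the same number of full-data means, the nearly optimal plan asymptotically needs more than 15 times as many records.

**Example 2 (One contrast).** If $d=1$, then $R_1=0$, whereas $M_0>0$ unless $a\in\operatorname{span}(b)$. This is the scalar zero-variance phenomenon mentioned in the introduction.

**Example 3 (Bivariate normal mean).** Let $a\sim\mathcal N(0,I_2)$, with no auxiliary variables. Uniform sampling has risk 2, and
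$$M_0=\pi/2,\qquad R_1=1,\qquad M_1=2/\pi,\qquad R_2=0 .$$
So the interlacing can be strict at every step down to $R_d$.

## 6 Discussion

A sampling plan selects records, and its normalizing constant measures one linear functional of the population. We have found the best compromise between these two roles and shown that it is locally minimax.

The theory is of first order and for fixed dimension. It concerns Poisson captures and nonparametric neighbourhoods, so it does not restrict dependent sampling designs or estimators that rely on a correctly specified parametric model. It counts summaries and sampled records, not arithmetic operations. When all $d$ coordinates of the estimated influence function can be averaged cheaply, it recommends doing so.

The minimization in Step 2 uses only the pilot, but it is not convex in general. We have not studied its computational complexity or the finite-sample choice of $T$ and $B$.

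## Supplementary material

We use the following convexity lemma (Hjort and Pollard, 1993). Suppose that convex random functions equal $v^\top U_n+v^\top Vv/2+o_p(1)$ at each $v$, where $U_n=O_p(1)$ and $V$ is positive definite. Then their minimizers equal $-V^{-1}U_n+o_p(1)$.

For $P'=(1+t/\sqrt n)P\in\mathcal P_n(C)$, Assumption 1 gives
$$nP'\{\ell(\cdot,\theta_0+v/\sqrt n)-\ell(\cdot,\theta_0)\}=v^\top P(\dot\ell t)+v^\top Vv/2+o(1).$$
Hence, uniformly over $\mathcal P_n(C)$ and for any choice of minimizer,
$$\sqrt n\{\psi(P')-\psi(P)\}=-P(at)+o(1).\tag{5}$$

### S1 Proof of Theorem 1

This section allows general $w_-$ and $w_+$. About $a$ it uses only that $a\in L^2$ and $Pa=0$. For $w\in\mathcal W$ and $\beta\in\mathbb R^d$,
$$P\frac{|r-\beta w|^2}{w}=P\frac{|r|^2}{w}-|Pr|^2+|\beta-Pr|^2 .$$
Therefore
$$\Delta(r)=\min_{w\in\mathcal W,\ \beta}P\frac{|r-\beta w|^2}{w},\tag{6}$$
and the minimum is attained at $(w_r,Pr)$.

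The function $\Psi$ is convex, even, homogeneous of degree two and at most $P|r|^2$. Its square root is thus a continuous seminorm, so $\Psi$ and $\Delta$ are continuous on $L^2$.

**Lemma 1.** $R_k\le R_k^\infty$.

*Proof.* Take $y=\Pi(a-Kb)\in\mathcal E_k$ and $v\in\mathcal W\cap\operatorname{span}(b)$. Replacing $v$ by $(1-\delta)v+\delta$ multiplies $P(|y|^2/v)$ by at most $1/(1-\delta)$. We may therefore assume that $v$ stays a positive distance from $w_-$ and $w_+$.

Let $u\in\ker\Pi$ be a unit vector, and let $g$ be bounded with $Pg=0$. For large $\tau$,
$$w=v+g/\tau\in\mathcal W,\qquad r=y+u(u^\top a+\tau v)\in\mathcal E_{k-1}.$$
Taking $\beta=\tau u$ in (6) gives
$$R_k\le P\frac{|y|^2+(u^\top a-g)^2}{v+g/\tau}.$$
Let $\tau\to\infty$, and then let $g\to u^\top a$ in $L^2$. ∎

**Lemma 2.** *Let $(a_l,b_l)\to(a,b)$ in $L^2$, and define $R_k^{(l)}$ and $M_k^{(l)}$ from $(a_l,b_l)$. Put $D=\liminf R_k^{(l)}$. Then either $D=\Delta(r)$ for some $r\in\mathcal E_{k-1}$, or $D\ge R_k^\infty$. Also, $\liminf M_k^{(l)}=\Psi(y)$ for some $y\in\mathcal E_k$.*

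*Proof.* We pass to subsequences freely. The components of $b$ are linearly independent, so there is $c>0$ such that $P|Kb_l|\ge c\|K\|$ for all $K$ and all large $l$. Consequently, an $L^1$-bounded sequence $\Pi_l(a_l-K_lb_l)$ with $\dim\ker\Pi_l=j$ has bounded coefficients $\Pi_lK_l$. It therefore has an $L^2$ limit point in $\mathcal E_j$. Since $\Psi(r)\ge(P|r|)^2$, the last assertion follows.

Now choose $r_l=\Pi_l(a_l-K_lb_l)$ with $\dim\ker\Pi_l=k-1$ and $\Delta(r_l)\to D$. Note that $D\le P|a|^2$. Put $w_l=w_{r_l}$, $\beta_l=Pr_l$ and $e_l=r_l-\beta_lw_l$. By (6),
$$(P|e_l|)^2\le P(|e_l|^2/w_l)=\Delta(r_l)=O(1).$$
If $\beta_l$ is bounded, then $r_l$ is bounded in $L^1$, and the first alternative holds.

Otherwise, let $|\beta_l|\to\infty$ and put $u_l=\beta_l/|\beta_l|$, which lies in the range of $\Pi_l$. Then
$$w_l=u_l^\top(r_l-e_l)/|\beta_l|$$
is within $o(1)$ in $L^1$ of $\operatorname{span}(b_l)$. As $P|w_l|=1$, it converges in $L^1$ to some $v\in\mathcal W\cap\operatorname{span}(b)$. Moreover,
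$$y_l=(\Pi_l-u_lu_l^\top)(a_l-K_lb_l)=(\Pi_l-u_lu_l^\top)e_l$$
is bounded in $L^1$, so it converges to some $y\in\mathcal E_k$. Since $|y_l|\le|e_l|$, Fatou's lemma along an almost surely convergent subsequence gives $D\ge P(|y|^2/v)\ge R_k^\infty$. ∎

*Parts (a) and (b).* If $r=\Pi(a-Kb)$, then
$$a-r=\Pi Kb+\sum_ju_j(u_j^\top a).\tag{7}$$
Taking $f=a-r+w_rPr$ in (1) gives the upper bound in (a). Taking $f=a-r$ with $r\in\mathcal E_k$ gives the upper bound in (b).

Conversely, write $f=Kb+Ls$ with $s=(s_1,\dots,s_k)^\top$. Choose $\Pi$ with a $k$-dimensional kernel containing the range of $L$. Then $|a-f|\ge|y|$ for $y=\Pi(a-Kb)\in\mathcal E_k$. This proves (b). If $w\in\operatorname{span}(b)$, it also gives $\rho\ge R_k^\infty\ge R_k$.

If $w\in\mathcal S\setminus\operatorname{span}(b)$, write instead $f=Kb+\beta w+Ls'$, where $s'$ has $k-1$ components. Projecting out the range of $L$ gives $|a-f|\ge|r-\Pi\beta w|$ with $r\in\mathcal E_{k-1}$. Now (6) completes (a).

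*Parts (c) and (d).* Part (c) follows from Lemma 1 and from Lemma 2 applied to a constant sequence. The latter also shows that $M_k$ is attained.

Parts (a) and (b) give $M_k\le R_k$, and $\Delta\le\Psi$ gives $R_k\le M_{k-1}$. Finally, $M_k=0$ exactly when $0\in\mathcal E_k$, that is, when $\operatorname{rank}\Sigma\le k$. In that case $R_k\le R_k^\infty=0$. ∎

### S2 Proof of Theorem 2

*(a)* In Lemma 1, take $v=1$, the least-squares $K$, and the projector that removes the $k$ leading eigenvectors of $\Sigma$. This gives the upper bound.

In the normal case, each $r\in\mathcal E_{k-1}$ is normal with covariance $\Lambda\succeq\Pi\Sigma\Pi$. The Gaussian Poincaré inequality gives $\operatorname{Var}|r|\le\lambda_1(\Lambda)$. By (2), monotonicity of eigenvalues and Cauchy interlacing,
$$\Delta(r)\ge\sum_{j\ge2}\lambda_j(\Lambda)\ge\sum_{j\ge2}\lambda_j(\Pi\Sigma\Pi)\ge\sum_{j>k}\lambda_j .$$

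*(b)* Scale so that $P|a|=1$, and hence $M_0=1$. The direction $U=a/|a|$ is uniform and independent of $|a|$. Jensen's inequality given $U$ yields
$$\Delta(a-c)\ge\Delta(U-c)=1-\operatorname{Var}|U-c|.$$
For $c\neq0$, let $\phi$ be the angle between $U$ and $c$. The sphere $S^{d-1}$ has spectral gap $d-1$, so
$$\operatorname{Var}|U-c|\le\frac1{d-1}\,\mathbb E\frac{|c|^2\sin^2\phi}{|U-c|^2}=\frac{|c|^2}{d}\,\mathbb E|U'-c|^{-2}.$$
Here $U'$ is uniform on $S^{d+1}$. The equality holds because $\mathbb E\sin^2\phi=(d-1)/d$, and weighting by $\sin^2\phi$ raises the dimension by two.

The function $|x|^{-2}$ is superharmonic on $\mathbb R^{d+2}$, so $\mathbb E|U'-c|^{-2}\le|c|^{-2}$. Hence $R_1\ge1-1/d$. If $|a|=1$, part (a) gives equality.

*(c)* Put $s=|c|^2$, $f(s)=P|a-c|$, $\gamma=d/2$ and $\beta=(\nu-1)/2$. Then $\Delta(a-c)=f(s)^2-s$. Dominated convergence and $Pa=0$ give $f(s)-\sqrt s\to0$ as $s\to\infty$.

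The noncentral chi mean is $\mathbb E|G-c|=\mathbb E|G|\,{}_1F_1(-\frac12;\gamma;-s/2)$. Weighting the law of $\chi_\nu^2/2$ by $\chi_\nu^{-1}$ gives a gamma law with shape $\beta$. Integrating over it, we obtain
$$f(s)=f(0)\,{}_2F_1(-\tfrac12,\beta;\gamma;-s).$$
If $\beta=\gamma$, then $f(s)=\sqrt{1+s}$, and so $\Delta(a-c)=1$ for all $c$.

If $\beta<\gamma$, Euler's integral gives $f(s)=f(0)\,\mathbb E\sqrt{1+sX}$ with $X\sim\mathrm{Beta}(\beta,\gamma-\beta)$. Letting $s\to\infty$ shows that $f(0)\,\mathbb E\sqrt X=1$. The function $x\mapsto\sqrt{1+sx^2}$ is strictly convex for $s>0$, so $f(s)^2>f(0)^2+s$.

If $\beta>\gamma$, put $\kappa=(d-1)/(\nu-2)<1$ and $g(s)=\sqrt{s+\kappa}$. The hypergeometric equation reads
$$\mathcal Lf:=s(1+s)f''+\{\gamma+(\beta+\tfrac12)s\}f'-\tfrac\beta2f=0,$$
whereas direct calculation gives $\mathcal Lg=\kappa(1-\kappa)/(4g^3)>0$.

Suppose that $g-f\ge0$ somewhere. Since $g-f\to0$ at infinity, it attains a nonnegative maximum on $[0,\infty)$. At that point, including the case $s=0$, we have $\mathcal L(g-f)\le0$, which is a contradiction. Thus $\Delta(a-c)>\kappa$ for every $c$, while (a) gives $R_1\le\kappa$.

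It remains to check that no plan attains $\kappa$. The plan $w=1$ has risk $d/(\nu-2)$. For nonconstant $w$, the function $P(|a-c-c'w|^2/w)$ is lower semicontinuous and coercive in $(c,c')$. Its infimum is therefore attained, and it exceeds $\kappa$ by (6). ∎

### S3 Proof of Theorem 3

Fix $T$, $B$, $C$ and any sequence $P'\in\mathcal P_n(C)$.

*The pilot.* Its laws under $P'$ and $P$ have squared Hellinger distance $O(m/n)=o(1)$, so we may study it under $P$. Assumption 2 and the conditional Markov inequality give $(P+\tilde P)|\tilde a-a|^2=o_p(1)$.

The functions in Step 2 are Lipschitz in $\tilde a$ and continuous in $(\Pi,K,u_1,\dots,u_{k-1})$, which ranges over a compact set. The uniform law of large numbers therefore has two consequences.

First, the Gram matrices of $(b,s_1,\dots,s_k)$ under $\tilde P$ and $P$ differ by $o_p(1)$. In particular, $Pw\to1$ in probability. Since $w$ is bounded, (4) holds for $w+m/n$, and the procedure is in $\mathcal N_k$.

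Second, for the selected $(\Pi,K)$, the function $r=\Pi(a-Kb)$ satisfies
$$\Delta(r)\le R_{k,T}+o_p(1).\tag{8}$$
Here $R_{k,T}$ is the infimum defining $R_k$, restricted to $\|K\|\le T$. It decreases to $R_k$ as $T\to\infty$.

The skipping rule gives $\det\tilde Pxx^\top\ge B^{-2k}\det\tilde Pbb^\top$. Hence, with probability tending to one and for a constant $c>0$,
$$c\le w\le1/c,\qquad |x|\le|b|/c,\qquad Pxx^\top\succeq cI,$$
and the pilot has at most $2m$ records. We condition on such a pilot. The remaining records are i.i.d. with law $P'$. In every version of the theorem, $\mu=P'x+o_p(n^{-1/2})$, because $N^{-1/2}+m/N=o(n^{-1/2})$.

*The weights.* Put $Hf=n^{-1}\sum_If(Z_i)/w(Z_i)$ and $\Gamma=P(xx^\top/w)$. Then $Hf$ has mean $\{1+O(m/N)\}P'f$ and variance at most $P'(f^2/w)/n$. Thus $Hx-\mu=O_p(n^{-1/2})$. Square integrability of the envelopes and truncation give
$$\max_I|x(Z_i)|=o_p(\sqrt n),\quad H(xx^\top/w)=\Gamma+o_p(1),\quad H(\dot\ell x^\top/w)=P(\dot\ell x^\top/w)+o_p(1).$$

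Uniformly on balls of radius $O(n^{-1/2})$, the concave function $n^{-1}\sum_I\log(1+\eta^\top x/w)-\eta^\top\mu$ therefore equals
$$\eta^\top(Hx-\mu)-\eta^\top\Gamma\eta/2+o_p(1/n).$$
With probability tending to one, it has a stationary point $\eta=\Gamma^{-1}(Hx-\mu)+o_p(n^{-1/2})$. The positive weights $p_i=[n\{w(Z_i)+\eta^\top x(Z_i)\}]^{-1}$ satisfy the constraints and Lagrange equations of Step 4, so they solve it. For any $f$,
$$\sum_Ip_if(Z_i)=Hf-H\frac{f\,x^\top\eta}{w+\eta^\top x}.\tag{9}$$

*The estimator.* Take $f=\xi(\cdot,v/\sqrt n)$, for which $Pf^2=o(1/n)$. Then $nHf=v^\top Vv/2+o_p(1)$. By the Cauchy–Schwarz inequality, the last term of (9) is $o_p(1/n)$.

Applying (9) also to $\dot\ell$, and then using the convexity lemma and (5), we obtain
$$\hat\psi-\psi(P')=-(He-\mathbb EHe)+o_p(n^{-1/2}),\qquad e=a-P(ax^\top/w)\Gamma^{-1}x .$$
The conditional truncated risk is thus at most $P(|e|^2/w)+o(1)=\rho(w,\operatorname{span}(x))+o(1)$.

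*The constant.* Put $F=|a|+T|b|$, so that $|r|\le F$. With probability tending to one, $1/w\le T^2\tilde Ps_k$ is bounded by a constant that does not depend on $B$.

Every skipped function is within $L^2(P)$-distance $1/B+o_p(1)$ of $\operatorname{span}(x)$. Up to $o_p(1)$, the distances of $w$ and $u_j^\top a$ from this span are therefore at most $T^2/B$ and $1/B+\{P(|a|-B)_+^2\}^{1/2}$, respectively. By (7),
$$\rho(w,\operatorname{span}(x))^{1/2}\le\Big(P\frac{|r-wPr|^2}{w}\Big)^{1/2}+\epsilon_B+o_p(1),$$
where $\epsilon_B\to0$ as $B\to\infty$ for fixed $T$.

Replacing $\tilde r$ by $r$ in $s_k$ changes $P(|r|^2/s_k)$ by $o_p(1)$, by dominated convergence. Hence
$$\begin{aligned}P\frac{|r-wPr|^2}{w}&=\tilde Ps_k\;P\frac{|r|^2}{s_k}-(2-Pw)|Pr|^2\\&\le(P|r|+T^{-2})(P|r|+PF^2/B)-|Pr|^2+o_p(1).\end{aligned}$$
Using (8) and letting $B\to\infty$, we bound the limiting risk by $R_{k,T}+T^{-2}PF$. This bound does not depend on $C$, and it tends to $R_k$.

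For $\mathcal F_k$, minimize $\tilde P|\tilde r|$ with $\dim\ker\Pi=k$. Summarize only the $k$ truncated projections, and sample with $w\propto T^{-2}+\min(|\tilde r|,B)$ as before. The same proof applies with the term $wPr$ deleted and with $\Psi$ in place of $\Delta$. ∎

### S4 Proof of Theorem 4

Exact summaries have infinite Fisher information. We therefore apply the integration by parts behind the van Trees inequality (Gill and Levit, 1995) to the posterior, on the affine set that the summaries leave undetermined. Conditioning on adaptively chosen linear functionals is familiar in information-based complexity (Traub et al., 1988). For efficiency bounds under adaptive designs without such summaries, see Armstrong (2022).

We treat $\mathcal N_k$. For $\mathcal F_k$, use Theorem 1(b) in place of Theorem 1(a).

*Step 1: the prior.* Take a finite partition from an increasing sequence that generates the Borel sets, ignoring null cells. A bar denotes conditional expectation given the partition. Let $\bar R_k$ be defined from $(\bar a,\bar b)$. For fine partitions $P\bar b\bar b^\top$ is nonsingular. By martingale convergence and Lemmas 1 and 2, $\liminf\bar R_k\ge R_k$ along the sequence. It suffices to prove the bound $\bar R_k$.

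Let $\mathcal T$ be the finite-dimensional space of mean-zero functions that are constant on cells, with the $L^2(P)$ norm. Put $P_t=(1+t/\sqrt n)P$, and give $t\in\mathcal T$ the prior density
$$\varpi(t)\propto(1-\|t\|^2/\tau^2)_+^4 .$$
By scaling, $\mathbb E\|\nabla^2\log\varpi\|$ is a finite constant times $\tau^{-2}$. Fix $\epsilon\in(0,1)$, and choose $\tau$ so that this expectation is at most $\epsilon^2/2$.

Let $\delta$ be the projection of $-\sqrt n\{\hat\psi-\psi(P)\}$ onto a fixed ball containing $\{P(at):\|t\|\le\tau\}$. By (5), for all large $C$,
$$L_n(C)\ge\mathbb E|\delta-P(at)|^2-o(1).\tag{10}$$
By (4), $\mathbb E(Pw)\le1+o(1)$. In particular, $Pw=O_p(1)$ and $P\varphi=O_p(n/N)$.

*Step 2: the posterior.* Let $I$ index the distinct captured records, and let $\mathcal S=\operatorname{span}(b,s_1,\dots,s_k)$. The reported means confine $t$ to an affine set with direction space
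$$\mathcal D=\{g\in\mathcal T:P(gs)=0\text{ for all }s\in\mathcal S\}.$$
Given the seed and all outcomes, the posterior density on this set is
$$f(t)\propto\varpi(t)\prod_{i\in I}\{1+t(Z_i)/\sqrt n\}\,(1-P_t\varphi)^{N-|I|}.$$

This follows by induction on the steps. Given $t$ and the past, the uncaptured records are i.i.d. with law proportional to $(1-\varphi)P_t$, for the current $\varphi$. A capture therefore updates the last two factors as displayed. A summary is an affine function of $t$ once the past is fixed, so conditioning on it restricts the density to a fibre, with constant Jacobian.

Write $\mathbb E_*$ for posterior expectation. The density $f$ is twice continuously differentiable and has compact support. For $g\in\mathcal D$, integration by parts gives
$$J(g):=\mathbb E_*(\partial_g\log f)^2=\mathbb E_*(-\partial_g^2\log f),$$
$$\mathbb E_*[\{\delta_j-P(a_jt)\}\,\partial_g\log f]=P(a_jg).$$
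The inequality $X^2\ge2XY-Y^2$ then yields
$$\mathbb E_*\{\delta_j-P(a_jt)\}^2\ge2P(a_jg)-J(g).\tag{11}$$

*Step 3: the information.* We have
$$-\partial_g^2\log f=-\partial_g^2\log\varpi+\frac1n\sum_{i\in I}\frac{g(Z_i)^2}{\{1+t(Z_i)/\sqrt n\}^2}+\frac{N-|I|}{n}\,\frac{\{P(\varphi g)\}^2}{(1-P_t\varphi)^2}.$$
By Markov's inequality, with probability at least $1-\epsilon$ the posterior mean of the first term is at most $\epsilon\|g\|^2/2$ for all $g$. The third term is $O_p(n/N)\|g\|^2$, uniformly in $t$.

For the second term, fix a cell $A$. Suppose that a capture raises the current inclusion function from $\varphi'$ to $\varphi''$. Given $t$ and the past, it adds a binomial number of new records in $A$, with mean at most
$$NP_t\{(\varphi''-\varphi')1_A\}/(1-P_t\varphi').$$
These means sum to at most
$$NP_t(\varphi1_A)/(1-P_t\varphi)\le nP(w1_A)+o_p(n).$$

The conditional variances are no larger than the means. The centred counts therefore form a martingale with predictable variation $O_p(n)$. Stopping it before this variation exceeds a large multiple of $n$ shows that it is $O_p(\sqrt n)$. Hence at most $nP(w1_A)+o_p(n)$ records are captured in $A$.

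There are finitely many cells. So there is an event $E_n$, determined by the seed and the outcomes and of probability at least $1-\epsilon-o(1)$, on which
$$J(g)\le P(vg^2)\quad\text{for all }g\in\mathcal D,\qquad\text{where } v=\bar w+\epsilon .$$

*Step 4: reduction to the design problem.* Let $e$ be the residual of $\bar a$ on $\bar{\mathcal S}=\{\bar s:s\in\mathcal S\}$ in the inner product $P(fg/v)$. The normal equations say that $g_j=e_j/v\in\mathcal D$, and that
$$P(a_jg_j)=P(vg_j^2)=P(e_j^2/v).$$
Since $w\in\mathcal S$, we have $v/Pv\in\bar{\mathcal S}$. Sum (11) over $j$ and apply Theorem 1(a) to $(\bar a,\bar b)$. On $E_n$ this gives
$$\mathbb E_*|\delta-P(at)|^2\ge P(|e|^2/v)\ge\bar R_k/(Pw+\epsilon).$$
Taking expectations and using the Cauchy–Schwarz inequality,
$$\mathbb E|\delta-P(at)|^2\ge\bar R_k\,\mathbb E\frac{1_{E_n}}{Pw+\epsilon}\ge\bar R_k\frac{\Pr(E_n)^2}{\mathbb E(Pw)+\epsilon}\ge\bar R_k\frac{(1-\epsilon)^2}{1+\epsilon}-o(1).\tag{12}$$
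Together with (10), this proves (a) on letting $\epsilon\to0$.

*Step 5: full-data means.* Compare the actual run with an ideal run in which the same normal noise levels are applied to $P_ts$ and $P_th$. The ideal run is a randomized procedure of the kind already treated, except that (4) is not guaranteed.

Fix $A>0$. In the ideal run, as long as $P\varphi\le An/N$, there are $O_p(n)$ captured records. The other records are conditionally i.i.d. from a law within total variation $O(n/N)$ of $P_t$. Thus
$$|P_Ns-P_ts|=\|s\|_\infty\,O_p(N^{-1/2}+n/N),\qquad P_Nh-P_th=O_p(N^{-1/2}).$$
These shifts are negligible relative to the noise.

Use the same $t$, data, seed and sampling coins in both runs, and couple each normal report maximally. With probability $1-o(1)$, the runs agree until $P\varphi$ first exceeds $An/N$. In the actual run, that happens with probability at most $1/A+o(1)$. As $A$ is arbitrary, the runs agree throughout with probability tending to one.

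It follows that $Pw=O_p(1)$ in the ideal run, which is all that the first inequality in (12) requires. Both sides of that inequality are expectations of bounded variables. We may therefore replace $\delta$ and $w$ by their values in the actual run, at a cost of $o(1)$. The rest of (12) is unchanged, which proves (b). ∎
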